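# UNCOMPUTABLE OPTIMAL VALUES IN DOMINANCE-CONSTRAINED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haskell and Jain minimize the expected discounted cost of a Markov decision process (MDP) subject to the total cost being stochastically dominated by a benchmark $Y$. Their approximations produce nearly feasible policies. We ask how well the optimal value under the exact constraint can be approximated. Fix a rational discount factor $\gamma$ and any benchmark with infinite support that is the discounted cost of a finite Markov chain with rational data and positive costs. For both the increasing convex order and the usual stochastic order, we give an explicit threshold $\theta\in[0,\mathbb EY]$. Every lower semicomputable real in $(\theta,\mathbb EY]$ is the optimal value of a finite MDP, and no algorithm achieves an additive error smaller than $(\mathbb EY-\theta)/2$. This constant is sharp when $1/\gamma$ is an integer. It is also sharp when $Y$ has no atom at its maximum: then $\theta=0$, and no algorithm improves on the constant answer $\mathbb EY/2$ in the worst case. Whenever $\theta<\mathbb EY$, there is a finite MDP whose truncated values converge more slowly than every computable rate.

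**Keywords:** Markov decision processes, stochastic dominance constraints, chance constraints, infinite-dimensional linear programming, computability.

**AMS Subject Classification:** 90C40, 90C34, 60E15, 03D78.

## 1. Introduction.

Take a finite MDP with discount factor $\gamma$, and let $C^\pi$ be its total discounted cost under a policy $\pi$. A decision maker has a benchmark cost $Y$, for instance the cost of a policy already in use. She wants a lower expected cost, but only through a policy that no risk-averse observer would find worse than $Y$. This leads to the problem

$$v=\inf_\pi\{\mathbb E[C^\pi] : C^\pi\preceq Y\},\tag{1.1}$$

where $\preceq$ is a stochastic order. With the increasing convex order, this is Problem (6.2) of Haskell and Jain [9]. With the usual stochastic order, it is their chance-constrained Problem (6.9) with one constraint at every cost level.

The method of [9] truncates the horizon and solves a linear program in occupation measures. For the increasing convex order, it gives a policy that costs at most $v+3\epsilon$ and violates each constraint by at most $\epsilon$ [9, Lemma 6.4]. A small violation may buy a large saving, so this guarantee does not locate $v$. One might hope to locate it by taking a long enough horizon, since the problem is linear and the neglected costs decay geometrically.

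We show that in general no method can do this. Our results hold for each fixed rational $\gamma$ and each fixed benchmark with infinite support that is generated by a finite rational Markov chain with positive costs. We make three contributions.

First, we give a threshold $\theta$, read off from the tail of $Y$, above which the optimal values are exactly the lower semicomputable reals up to $\mathbb EY$. No algorithm has error below $(\mathbb EY-\theta)/2$, even if it is handed a feasible policy. Second, we prove a matching upper bound when $1/\gamma$ is an integer or $\theta=0$. The reason for the threshold is that a policy with mean below $\theta$ has only finitely many constraints left to satisfy. Third, when $\theta<\mathbb EY$ we exhibit a single finite MDP on which truncation converges more slowly than every computable rate.

**Related Literature.** Dominance constraints in optimization were introduced in [5]. In [8] they are imposed on the distribution of one-period rewards in an MDP, and in [9] on the total cost. Approximation algorithms for finitely many percentile constraints, with some slack in the thresholds, appear in [4, 16]. In [1], linear constraints are imposed on the state distribution at all times, and feasibility is noted to be at least as hard as the Positivity problem.

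The closest negative result that we know is [7, Theorem 3.1]: it is undecidable whether a labelled MDP can reproduce the trace distribution of a particular Markov chain. That chain has uncountably many traces, and the problem has no objective. Exact threshold questions are also undecidable for discounted partially observed MDPs [13], although their values can be approximated to any accuracy. Our lower bounds concern approximation, in fully observed models, and apply even to a geometric stopping time benchmark.

Several ingredients are borrowed. The simulation of machines by piecewise linear maps comes from [11, 17]. The idea that heavy discounting makes prescribed dynamics optimal for a convex program is due to [3], and a related embedding into model predictive control is used in [12]. The description of a set of values by semicomputability follows the example of [10].

## 2. Preliminaries.

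This section fixes the model and states the main theorem.

### 2.1. Finite discounted MDPs.

The discount factor $\gamma\in(0,1)$ is a fixed rational. A *finite MDP* has finitely many states and actions, rational initial and transition probabilities, and positive rational costs. Policies may be randomized and history-dependent. If $c_t$ is the cost paid at time $t$, we write

$$C^\pi=\sum_{t\ge0}\gamma^tc_t,\qquad C^\pi_T=\sum_{t=0}^T\gamma^tc_t .$$

A real number is *computable* if an algorithm approximates it to any requested accuracy. It is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rationals.

### 2.2. Dominance-constrained MDPs.

We consider two orders:

$$X\le_{icx}Y\iff \mathbb E(X-\xi)_+\le\mathbb E(Y-\xi)_+\quad\forall\xi\in\mathbb R,$$

$$X\le_{st}Y\iff \Pr\{X>\xi\}\le\Pr\{Y>\xi\}\quad\forall\xi\in\mathbb R.$$

The second implies the first.

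**Assumption 2.1.** *The benchmark $Y$ is the discounted cost of a finite MDP with one action per state, called the benchmark chain. The support $S$ of $Y$ is infinite.*

This assumption is in force throughout. Let $m=\mathbb EY$, which is rational. According to the order in use, let $\varphi$ be one of the right-continuous functions

$$\varphi_{icx}(\xi)=\mathbb E[Y\,I\{Y>\xi\}],\qquad \varphi_{st}(\xi)=\xi\Pr\{Y>\xi\},$$

and define

$$\theta=\inf\{B:\ \varphi(\xi)<B\text{ for infinitely many }\xi\in S\}.\tag{2.1}$$

Then $0\le\theta_{st}\le\theta_{icx}\le m$. If $\max S$ is not an atom, then it is an accumulation point of $S$ and both thresholds are zero.

**Theorem 2.2.** *Fix $\gamma$, a benchmark satisfying Assumption 2.1, and either order. Consider Problem (1.1) for finite MDPs.*

*(i) Every feasible instance has a lower semicomputable value in $(0,m]$. Every rational in $(0,m]$, and every lower semicomputable real in $(\theta,m]$, is the value of an instance.*

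*(ii) Feasibility is undecidable. If $0\le\epsilon<(m-\theta)/2$, then no algorithm approximates the value within $\epsilon$, even when its input includes a feasible deterministic stationary policy.*

*(iii) Suppose that $1/\gamma$ is an integer or that $\theta=0$. For each $\epsilon>(m-\theta)/2$, some algorithm approximates the value of every feasible instance within $\epsilon$. Every value below $\theta$ is computable, and for $\le_{icx}$ it is rational.*

Sections 3 and 4 construct the hard instances. Section 5 proves the upper bounds.

## 3. Stationary linear systems.

In this section we encode a computation by linear equations that are the same in every period. The input is a program that enumerates a possibly empty set $D$ of dyadic rationals in $[0,2)$. We put

$$\alpha=\sup(D\cup\{0\}).$$

The first lemma is a version of the standard simulation [11, 17]. Positive parts of vectors are taken coordinatewise.

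**Lemma 3.1.** *From the program one can compute a dimension $d$, a rational matrix $A$, and rational vectors $h,o$ such that the sequence*

$$x_0=0,\qquad x_{t+1}=(Ax_t+h)_+\tag{3.1}$$

*stays in $[0,1]^d$, and $\{\langle o,x_t\rangle:t\ge0\}=D\cup\{0\}$.*

*Proof.* Implement the program on a counter machine [14] that runs forever, idling if the enumeration ends. Store a counter with value $n$ in a register with value $2^{-n}$. Incrementing halves the register, and decrementing a nonzero counter doubles it. A zero test asks whether the register equals $1$.

Add a register that always equals $1$. Also add an output register with the operations $r\mapsto0$, $r\mapsto r/2$ and $r\mapsto(r+1)/2$. To output an element of $D$, the machine writes half of it into this register, last binary digit first, and then executes a marked idle instruction. All registers stay in $[0,1]$, and every instruction other than a test acts linearly on the register vector.

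Represent a configuration by an array $R=(R_{ij})$. Its row $R_i$ is the register vector if $i$ is the current instruction, and is zero otherwise. For each instruction $i$ that tests a counter $k$, define

$$Z_{ij}=(R_{ij}+2R_{ik}-2)_+ .$$

If $R_{ik}=1$, then $Z_i=R_i$. Otherwise $R_{ik}\le1/2$ and $Z_i=0$. The test therefore passes $Z_i$ to one successor and $R_i-Z_i$ to the other. So the next configuration is a linear function $W(R,Z)$.

Let $R^0,R^1,\dots$ be the run. Set $x_0=0$ and $x_{t+1}=(R^t,Z^t,1)$. If $x_t=(R,Z,e)$, then $R^t=W(R,Z)+(1-e)R^0$, including when $t=0$. Hence each coordinate of $x_{t+1}$ is the positive part of a fixed affine function of $x_t$. Let $\langle o,x\rangle$ be twice the sum of the output-register entries in the marked rows of $R$. ∎

The recursion (3.1) is not a convex constraint. However, its solution minimizes a heavily discounted sum subject to $x_{t+1}\ge0$ and $x_{t+1}\ge Ax_t+h$. We can therefore enforce it linearly, by requiring primal feasibility, dual feasibility, and a zero duality gap.

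**Lemma 3.2.** *From the program one can compute $k$ and rational affine functions $f_0,\dots,f_{J-1}$ on $\mathbb R^k\times\mathbb R^k$ with the following property. For $p\in[0,1]$, the system*

$$q_0=(0,\dots,0,p),\qquad q_t\in[0,1]^k,\qquad f_j(q_t,q_{t+1})=0\quad\forall j,t\tag{3.2}$$

*has a solution if and only if $p\ge\alpha$. The list of functions is closed under change of sign.*

*Proof.* Choose a rational $\delta\in(0,1/2]$ with $\delta\|A^\top\|_\infty\le1/4$, where the norm is the operator norm induced by the maximum norm. Let $G=d+2\|h\|_1$. Introduce unknowns

$$x_t\in[0,1]^d,\qquad y_t\in[0,2]^d,\qquad g_t\in[-G,G],\qquad p_t\in[0,1],$$

with $x_0=y_0=0$, $g_0=0$ and $p_0=p$. For $t\ge1$ require

$$\begin{aligned}
\bar x_t&:=x_t-Ax_{t-1}-h\ge0,\\
\bar y_{t-1}&:=\mathbf 1+\delta A^\top y_t-y_{t-1}\ge0,\\
g_{t-1}&=\delta\big(\langle\mathbf 1,x_t\rangle-\langle h,y_t\rangle+g_t\big),\\
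p_t&=p_{t-1}\ge\langle o,x_t\rangle .
\end{aligned}\tag{3.3}$$

For any bounded sequences with $x_0=0$, the terms containing $A$ telescope to give

$$\sum_{t\ge1}\delta^t\big(\langle y_t,\bar x_t\rangle+\langle x_t,\bar y_t\rangle\big)=\sum_{t\ge1}\delta^t\big(\langle\mathbf 1,x_t\rangle-\langle h,y_t\rangle\big).\tag{3.4}$$

Suppose (3.3) holds. Since $g_t$ is bounded, the right side of (3.4) equals $g_0=0$. Every term on the left is nonnegative and so vanishes. Each coordinate of $y_t+\bar y_t=\mathbf 1+\delta A^\top y_{t+1}$ is at least $1/2$. Thus, in each coordinate, either $\bar x_t$ or $x_t$ is zero. This is (3.1), and the last line of (3.3) gives $p\ge\alpha$.

Conversely, suppose $p\ge\alpha$. Let $x_t$ follow (3.1) and put $p_t=p$. Let $E_t$ be the diagonal matrix with ones where $\bar x_t$ vanishes and zeros elsewhere. By the contraction principle, the equations

$$y_t=E_t(\mathbf 1+\delta A^\top y_{t+1}),\qquad t\ge1,$$

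have a solution with all $y_t\in[0,2]^d$. It satisfies $\bar y_t\ge0$ for all $t\ge0$. For $t\ge1$, the vector $\bar y_t$ vanishes where $\bar x_t$ does, while $y_t$ and $x_t$ vanish in the other coordinates. Both sides of (3.4) are therefore zero. The choice

$$g_t=\sum_{i\ge1}\delta^i\big(\langle\mathbf 1,x_{t+i}\rangle-\langle h,y_{t+i}\rangle\big)$$

has $g_0=0$ and $|g_t|\le G$, and completes a solution of (3.3).

To obtain the form (3.2), rescale $y_t$ and write $g_t=G(g_t'-g_t'')$ with $g_t',g_t''\in[0,1]$. Convert each inequality in (3.3) into an equation with a bounded slack variable indexed by $t$, rescaled to $[0,1]$. Start all new coordinates at zero and list $p_t$ last. Finally, append the negative of each function to the list. ∎

## 4. Embedding in the benchmark.

We now build an MDP that imitates the benchmark chain, except for small changes in the probabilities of certain paths. Each equation of (3.2) will be tested by the dominance constraint at its own cost level.

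### 4.1. Paths of the benchmark chain.

A *path* $w=(z_0,\dots,z_n)$ of the benchmark chain has length $|w|=n$ and uses only transitions of positive probability. Let $P(w)$ be the product of these probabilities. The path is *initial* if $z_0$ has positive initial probability. Juxtaposition denotes concatenation. Define

$$\psi_w(y)=\sum_{t<n}\gamma^tc(z_t)+\gamma^ny .$$

For an initial path $w$, let $S_w$ be the support of $Y$ conditioned on $w$. It is the image under $\psi_w$ of the support of the cost from $z_n$, so its diameter is $O(\gamma^n)$. The set $S$ is the union of the $S_w$ of any given length, and each $S_w$ is the union of the sets for its one-step extensions. The cost of every infinite path extending $w$ lies in $S_w$.

Call $(a,b)$ a *window* if $0\le a<b$, the number $b$ is rational, and $S\cap(a,b')$ is infinite for some $b'<b$. The next lemma finds infinitely many separated copies of one conditional distribution inside any window.

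**Lemma 4.1.** *Let $(a,b)$ be a window. There are arbitrarily long initial paths $u$ for which one can choose a cycle $\ell$ and a path $e$, both starting at the last state of $u$, with the following properties. Let $\mu_i$ be the law of $Y$ conditioned on $u\ell^ie$, let $I_i$ be the convex hull of its support, and put $\rho=\gamma^{|\ell|}$.*

*(i) The intervals $I_0,I_1,\dots$ lie in $(a,b)$, are pairwise disjoint, and occur in monotone order.*

*(ii) No path $\ell^ie$ is a prefix of another such path or of $\ell^\infty$.*

*(iii) The signed measure $\tau_i=\rho\mu_i-(1+\rho)\mu_{i+1}+\mu_{i+2}$ has total mass zero and first moment zero.*

*Proof.* By repeated use of the pigeonhole principle, there is an infinite path $\omega$ such that $S_w\cap(a,b')$ is infinite for every prefix $w$. Its cost is at least $a$. Let $z$ be a state that it visits infinitely often. Let $u$ be a prefix ending at $z$, long enough that $\max S_u<b$. The rest of $\omega$ splits into cycles $\ell_1,\ell_2,\dots$ at $z$.

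Put $a'=\psi_u^{-1}(a)$. If $\psi_{\ell_i}(a')<a'$ for every $i$, then the cost of the rest of $\omega$ would be

$$\lim_n\psi_{\ell_1}\circ\dots\circ\psi_{\ell_n}(a')\le\psi_{\ell_1}(a')<a',$$

and $\omega$ would cost less than $a$. So some cycle $\ell$ has $\psi_\ell(a')\ge a'$, and the fixed point of $\psi_\ell$ is at least $a'$. The cost $y$ of $u\ell^\infty$ thus lies in $[a,b)$.

The map $\chi(\xi)=y+\rho(\xi-y)$ satisfies $\chi\circ\psi_u=\psi_u\circ\psi_\ell$. Hence, for any $e$, the measure $\mu_i$ is the image of $\mu_0$ under $\chi^i$. Pick a point of $S_u\cap(a,b')$ other than $y$, and a long path $e$ such that $S_{ue}$ contains it. Then $I_0\subset(a,b)$, $y\notin I_0$, and $\chi(I_0)\cap I_0=\emptyset$. This gives (i).

Part (ii) holds because the $I_i$ are disjoint and omit $y$. The mean of $\mu_i$ has the form $y+\rho^i\Delta$ for a constant $\Delta$, which gives (iii). ∎

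Next we define a cheaper version of the benchmark that has the same tail inside the window. Fix $n\ge2$ and a positive rational $c_0$ no larger than any cost of the benchmark chain. Call an initial path $w$ of length $n$ *low* if $\max S_w\le a$, and *high* if $\min S_w\ge b$. With $W_n$ denoting the random initial path of length $n$, set

$$Y'=\begin{cases}c_0/(1-\gamma),&W_n\text{ low},\\ b,&W_n\text{ high},\\ Y,&\text{otherwise}.\end{cases}$$

Then $Y'\le Y$, and $m'=\mathbb EY'$ is rational. For $\xi\in(a,b)$ we have $\Pr\{Y'>\xi\}=\Pr\{Y>\xi\}$. If $b>\max S$, there are no high paths, and we also have $\mathbb E(Y'-\xi)_+=\mathbb E(Y-\xi)_+$.

**Lemma 4.2.** *For every $B>\theta$, there are a window and a number $c_0$ such that $m'<B$ for all large $n$. For the order $\le_{icx}$, the window can be chosen with $b>\max S$.*

*Proof.* Fix $B'\in(\theta,B)$. By (2.1), there is a strictly monotone sequence $\xi_i\in S$ with $\varphi(\xi_i)<B'$. Let $\xi$ be its limit. If the sequence decreases, take $a=\xi$. If it increases, take $a=\xi_i$ for a large $i$. In both cases $\varphi(a)\le B'$, and $(a,b)$ is a window for every rational $b>\xi$.

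For $\le_{icx}$ take $b>\max S$. For $\le_{st}$ choose $a$ and $b$ with $b-a<B-B'$. Either choice gives

$$\mathbb E[\min(Y,b)\,I\{Y>a\}]<B .\tag{4.1}$$

Almost surely on $\{Y<a\}$ the path $W_n$ is eventually low, and on $\{Y>b\}$ it is eventually high. On $\{Y=a\}$, Lévy's zero-one law gives $\Pr\{Y=a\mid W_n\}\to1$ almost surely. This conditional probability is the mass of an atom of the cost from the current state. There are finitely many states, so that cost is eventually deterministic, and $W_n$ is eventually low. (See [2] for a study of such atoms.) It follows that

$$\limsup_n m'\le\mathbb E[\min(Y,b)\,I\{Y>a\}]+c_0/(1-\gamma).$$

By (4.1), a small $c_0$ suffices. ∎

### 4.2. Construction of the MDP.

Fix $B>\theta$, and take a window and $c_0$ from Lemma 4.2. Take $u,\ell,e$ from Lemma 4.1, with $n=|u|\ge2$ so large that $m'<B$. Let $z$ be the last state of $u$. These choices do not depend on $D$.

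Given a program for $D$, compute the system (3.2). Choose $N\ge3J$ with $N|\ell|\ge|\ell^{3J-1}e|$. To *replay* a path $(z_0,\dots,z_i)$ means to pass deterministically through fresh states with costs $c(z_0),\dots,c(z_{i-1})$. The MDP $M_D$ has an initial stage followed by rounds.

*Initial stage.* The initial state has cost $c_0$ and two actions, $0$ and $1$. After the action, a path $w=(z_0,\dots,z_n)$ is drawn with the law of $W_n$.

- If the action is $0$ and $w$ is low, the process enters an absorbing state with cost $c_0$. If the action is $0$ and $w$ is high, it enters an absorbing state with cost $(1-\gamma)(b-c_0)/\gamma$. The total costs are $c_0/(1-\gamma)$ and $b$, respectively.
- Otherwise $w$ is replayed. The initial state takes the place of the first replay state, and $(c(z_0)-c_0)/\gamma$ is added to the cost of the second.
- After a replay of $w\ne u$, the process enters a copy of the benchmark chain at $z_n$. A replay of $u$, which is neither low nor high, stores the vector $\sigma_0\in\{0,1\}^k$ whose last coordinate is the initial action and whose other coordinates are zero. Its last state is the decision state of round $0$.

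*Round $t$.* The decision state stores $\sigma_t$, and the action is a vector $\sigma_{t+1}\in\{0,1\}^k$. For $0\le j<J$ put

$$(\beta_{3j},\beta_{3j+1},\beta_{3j+2})=f_j(\sigma_t,\sigma_{t+1})\,(\rho,\,-1-\rho,\,1).$$

A path $w$ of length $N|\ell|$ from $z$ is drawn and replayed. Its probability is

$$P(w)\Big(1+\frac{\zeta\beta_i}{P(\ell^ie)}\Big)\quad\text{if $w$ begins with $\ell^ie$ for some $0\le i<3J$},$$

and $P(w)$ otherwise. Here $\zeta>0$ is a rational constant small enough to keep all these numbers positive. If $w=\ell^N$, the replay stores $\sigma_{t+1}$ and ends in the decision state of the next round. Otherwise the process continues in the copy of the benchmark chain from the last state of $w$.

By Lemma 4.1(ii) and $\sum_i\beta_i=0$, these probabilities are well defined and sum to one. The path $\ell^N$ has probability $\lambda=P(\ell^N)<1$ under every action. The round number is not stored, so $M_D$ is a finite MDP, computable from the program.

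**Theorem 4.3.** *The set of expected costs of feasible policies of $M_D$ is*

$$\{m'+p(m-m'):\ \alpha\le p\le1\}.$$

*A feasible policy that takes initial action $1$ with probability $p$ has expected cost $m'+p(m-m')$.*

*Proof.* Let $\kappa=\Pr\{W_n=u\}$. Round $t$ is reached with probability $\kappa\lambda^t$ whatever actions are taken, and the history leading to it is determined by $\sigma_0,\dots,\sigma_t$. A policy $\pi$ therefore defines a law for an infinite sequence $(\sigma_t)$. The marginal of this law on $(\sigma_0,\dots,\sigma_{t+1})$ is the conditional law of these vectors given that round $t$ is reached. Put $q_t=\mathbb E\sigma_t$, so that $q_0=(0,\dots,0,p)$.

If $\zeta$ were zero, the total cost would have the law of $Y$ after action $1$ and the law of $Y'$ after action $0$. The only effect of $\zeta$ is to change, by $\kappa\lambda^t\zeta\,\mathbb E\beta_i$, the probability of leaving round $t$ along a path that begins with $\ell^ie$. Given that event, the total cost has law $\mu_{Nt+i}$. Since the $f_j$ are affine,

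$$\operatorname{Law}(C^\pi)=p\operatorname{Law}(Y)+(1-p)\operatorname{Law}(Y')+\kappa\zeta\sum_{t\ge0}\sum_{j<J}\lambda^tf_j(q_t,q_{t+1})\,\tau_{Nt+3j}.\tag{4.2}$$

The series converges in total variation. By Lemma 4.1(iii), $\mathbb EC^\pi=m'+p(m-m')$.

Suppose $\pi$ is feasible, and fix $t$ and $j$. The measure $\tau_{Nt+3j}$ is carried by three consecutive intervals $I_i$. Choose $\xi$ in the gap between the middle interval and the highest one. Then $\xi\in(a,b)$, and $\tau_{Nt+3j}$ is a nonzero positive measure on $(\xi,\infty)$.

Since $N\ge3J$, every other measure $\tau_i$ in (4.2) lies entirely on one side of $\xi$. By Lemma 4.1(iii), it integrates both $I\{y>\xi\}$ and $(y-\xi)_+$ to zero. Moreover, $Y'$ and $Y$ give the same value to the constraint at $\xi$, for the order in use. That constraint thus reduces to $f_j(q_t,q_{t+1})\le0$. The list of functions is closed under change of sign, so (3.2) holds and $p\ge\alpha$.

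Conversely, let $\alpha\le p\le1$ and take a solution of (3.2). Let the policy choose the coordinates of each $\sigma_t$ independently, with means $q_t$. The series in (4.2) vanishes. Since $Y'\le Y$, the policy is feasible for both orders. ∎

### 4.3. Lower bounds.

*Proof of the existence statements in Theorem 2.2(i).* For a rational $v\in(0,m]$, multiply the costs of the benchmark chain by $v/m$.

For a lower semicomputable $v\in(\theta,m]$, apply the construction with $B=v$. The number $\alpha=(v-m')/(m-m')$ is lower semicomputable and lies in $(0,1]$. The set $D$ of dyadic rationals in $[0,\alpha)$ can therefore be enumerated. By Theorem 4.3, $M_D$ has value $v$. ∎

*Proof of Theorem 2.2(ii).* Given a Turing machine, let $D=\{3/2\}$ if it halts and $D=\emptyset$ otherwise. Then $M_D$ is feasible if and only if the machine does not halt.

For the approximation bound, use $B=m-2\epsilon>\theta$. Add a third initial action that draws and replays $W_n$ and then follows the benchmark chain. A deterministic stationary policy that takes this action is feasible.

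Every cost law in the enlarged MDP has the form $(1-s)\operatorname{Law}(Y)+s\operatorname{Law}(C^\pi)$ for some policy $\pi$ of $M_D$. For $s>0$, it is feasible exactly when $\pi$ is. The value is thus $m$ if the machine halts and $m'<m-2\epsilon$ if it does not. An estimate within $\epsilon$ would decide the halting problem. ∎

*Remark 4.4.* For $\epsilon<m-\theta$, no algorithm can always return a program for an exactly feasible, $\epsilon$-optimal policy. The expected cost of that policy could be computed to any accuracy, and subtracting $\epsilon/2$ would contradict Theorem 2.2(ii).

## 5. Finite approximations.

We turn to what finite linear programs can achieve. Throughout this section the MDP is finite and feasible, with costs in $[\underline c,\bar c]$ and $\underline c>0$.

### 5.1. Truncation.

Let

$$v_T=\inf_\pi\{\mathbb EC_T^\pi:C_T^\pi\preceq Y\}.$$

For $\le_{icx}$, this is Problem (6.3) of [9]. We also truncate the benchmark. Let $K$ be its largest one-period cost divided by $1-\gamma$, and let $Y_T$ be its discounted cost through time $T$. Put $\hat Y_T=Y_T+\gamma^{T+1}K$, and define $\hat v_T$ as $v_T$ with $\hat Y_T$ in place of $Y$.

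**Lemma 5.1.** *The numbers $\hat v_T$ form a computable nondecreasing sequence of rationals with limit $v$, and $v$ is attained. If $L\ge1$ and $\gamma^LK\le\underline c$, then $\hat v_T\le v_T\le\hat v_{T+L}$.*

*Proof.* The variables $C^\pi_T$ and $\hat Y_T$ take values in a finite set independent of $\pi$, and the constraints need only be imposed on that set. So $\hat v_T$ is the value of a finite rational linear program in the probabilities of histories. The inequalities

$$C^\pi_T\le C^\pi_{T+1}\le C^\pi,\qquad Y\le\hat Y_{T+1}\le\hat Y_T\le Y+\gamma^{T+1}K$$

give $\hat v_T\le\hat v_{T+1}\le v$ and $\hat v_T\le v_T$. Also $C^\pi_T\le C^\pi_{T+L}-\gamma^{T+L+1}K$. Hence a policy feasible for $\hat v_{T+L}$ is feasible for $v_T$, and $v_T\le\hat v_{T+L}$.

The policies form a countable product of simplices, which is compact and metrizable. For Lipschitz $U$, the quantity $\mathbb EU(C_T^\pi)$ is continuous in $\pi$ and converges uniformly to $\mathbb EU(C^\pi)$. The two orders are determined by the increasing convex Lipschitz functions and the increasing Lipschitz functions, respectively. A limit point of optimal policies for $\hat v_T$ is therefore feasible for (1.1), and its expected cost is $\lim_T\hat v_T$. ∎

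Since $0<v\le m$, this completes the proof of Theorem 2.2(i). The convergence in Lemma 5.1 can be extremely slow.

**Theorem 5.2.** *Suppose $\theta<m$. There is a feasible finite MDP with the following properties.*

*(i) For every computable nonincreasing sequence of positive rationals $\epsilon_T\to0$, we have $v-v_T>\epsilon_T$ for all sufficiently large $T$.*

*(ii) Every optimal policy randomizes its first action with an uncomputable probability.*

*Proof.* Chaitin's number $\Omega$ is lower semicomputable and Martin-Löf random. By Solovay's criterion, it lies in only finitely many members of any computable sequence of rational intervals with summable lengths [6]. These properties survive increasing rational affine maps. So there is a number $v\in(\theta,m)$ that has them, and we realize it by $M_D$ as in Subsection 4.3.

(i) Let $T_i$ be the least $T$ with $\epsilon_T\le2^{-i}$. Suppose $T_i\le T<T_{i+1}$ and $v-v_T\le\epsilon_T$. By Lemma 5.1,

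$$v\in[\hat v_{T_{i+1}+L},\ \hat v_{T_{i+1}+L}+2^{-i}].$$

This can happen for only finitely many $i$.

(ii) By Theorem 4.3, an optimal policy has $p=(v-m')/(m-m')$, and $v$ is not computable. ∎

### 5.2. Finitely many constraints.

Let $v_F$ be the value of (1.1) when the constraints are imposed only at the levels $\xi\in F$. The next lemma explains the threshold (2.1).

**Lemma 5.3.** *Let $0<B<\theta$ and $F=\{\xi\in S:\varphi(\xi)<B\}$. Then $F$ is a finite set of positive rationals. If $v_F<B$, then $v=v_F$.*

*Proof.* The set $F$ is finite by (2.1), and it contains $\max S$. Since $\varphi$ is right-continuous, no $\xi\in F$ is approached from the right by points of $S$. Hence $\xi=\max S_w$ for a sufficiently long initial path $w$. The largest possible cost from a state is the value of a deterministic discounted problem with rational data, so $\xi$ is rational.

It remains to show that if $X\ge0$, $\mathbb EX\le B$, and $X$ satisfies the constraints on $F$, then $X\preceq Y$.

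For $\le_{st}$, Markov's inequality gives $\Pr\{X>\xi\}\le B/\xi\le\Pr\{Y>\xi\}$ for $\xi\in S\setminus F$. A constraint at $\xi\notin S$ is either trivial or follows from the constraint at the largest point of $S$ below $\xi$.

For $\le_{icx}$, write $H_X(\xi)=\mathbb E(X-\xi)_+$ and $\xi_0=\min F$. The function $\varphi$ is nonincreasing, so $F=S\cap[\xi_0,\infty)$. Thus $H_Y$ is affine between consecutive points of $F$ and zero beyond the last. Since $H_X$ is convex and nonincreasing, $H_X\le H_Y$ on $[\xi_0,\infty)$.

Now consider the affine function $\Lambda(\xi)=\mathbb E[(Y-\xi)I\{Y\ge\xi_0\}]$, which is at most $H_Y(\xi)$. It satisfies $\Lambda(\xi_0)=H_Y(\xi_0)\ge H_X(\xi_0)$ and

$$\Lambda(0)=\inf\{\varphi(\xi):\xi\in S,\ \xi<\xi_0\}\ge B\ge H_X(0).$$

By convexity, $H_X\le\Lambda\le H_Y$ on $[0,\xi_0]$. The constraints at negative levels coincide with the constraint at zero. ∎

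We solve the reduced problem by state space augmentation. The observation that finitely many augmented states suffice when $1/\gamma$ is an integer appears in [4].

**Lemma 5.4.** *Suppose $1/\gamma$ is an integer and $F$ is a finite set of positive rationals. For $\le_{icx}$, the value $v_F$ is rational and can be computed exactly from the MDP. For $\le_{st}$, it can be computed to any accuracy.*

*Proof.* For $\xi\in F$, define the residual budget by $r_0=\xi$ and $r_{t+1}=(r_t-c_t)/\gamma$. A common denominator of $\xi$ and the costs is also a denominator of every $r_t$. Fix an integer $R\ge\bar c/(1-\gamma)$. The regions $r\le0$ and $r\ge R$ are absorbing. So the projection $\bar r_t$ of $r_t$ onto $[0,R]$ takes finitely many values and can be added to the state.

Telescoping and positivity of the costs give

$$(C^\pi-\xi)_+=\sum_{t\ge0}\gamma^t(c_t-\bar r_t)_+,\qquad I\{C^\pi>\xi\}=\sum_{t\ge0}I\{0<\bar r_t\le c_t\}.$$

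Applied to the benchmark chain, these formulas show that the right sides of the constraints are computable rationals.

For $\le_{icx}$, the objective and all constraints are now discounted costs of one finite MDP. For $\le_{st}$, replace the objective by $\mathbb EC_T^\pi$, which changes $v_F$ by at most $\gamma^{T+1}\bar c/(1-\gamma)$. After adding a clock that stops at $T+1$, all criteria are bounded undiscounted totals of nonnegative costs.

In either setting, every nonnegative weighted sum of the criteria is minimized by a deterministic stationary policy [15, Sections 6.2 and 7.3]. By separation, the vector of criteria of any policy is coordinatewise at least a convex combination of the vectors of these finitely many policies. Those vectors are computable rationals, and each convex combination is achieved by a policy. The problem is therefore a finite rational linear program in the mixing weights. ∎

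*Proof of Theorem 2.2(iii).* If $\theta=0$, return $m/2$. Suppose then that $\theta>0$ and $1/\gamma$ is an integer.

If $v<\theta$, choose $B\in(v,\theta)$ in Lemma 5.3. Then $v_F\le v<B$, so $v=v_F$ and Lemma 5.4 applies.

Given $\epsilon>(m-\theta)/2$, fix rationals $0<B'<B<\theta$ with $(m-B')/2<\epsilon$. Let $F$ be the set for $B$, which does not depend on the MDP. Compute an estimate of $v_F$ with error less than $\min\{\epsilon,(B-B')/2\}$. If the estimate is at most $(B+B')/2$, then $v_F<B$ and $v=v_F$, so return the estimate. Otherwise $B'<v_F\le v\le m$, so return $(B'+m)/2$. ∎

## 6. Numerical illustration.

We evaluate the sharp constant $(m-\theta)/2$ for four benchmarks.

- **A.** A job costs $2$ per period and ends after each period with probability $1/2$. Later periods cost $1$. The discount factor is $0.9$, as in [9, Section 7].
- **B.** The discount factor is $1/2$, and the costs are independent fair choices from $\{1,2\}$. Then $Y$ is uniform on $[2,4]$.
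- **C.** The discount factor is $1/2$, and $Y$ is an equal mixture of benchmark B and the constant $6$.
- **D.** The chain is that of benchmark A with its two costs interchanged, and the discount factor is $1/2$. Then $Y=2+2^{1-i}$ with probability $2^{-i}$ for $i\ge1$.

| Benchmark | $m$ | $\theta_{icx}$ | $\theta_{st}$ | Limiting error, $\le_{icx}$ | Limiting error, $\le_{st}$ |
|---|---|---|---|---|---|
| A | $130/11$ | $0$ | $0$ | $65/11$ | $65/11$ |
| B | $3$ | $0$ | $0$ | $3/2$ | $3/2$ |
| C | $9/2$ | $3$ | $2$ | $3/4$ | $5/4$ |
| D | $8/3$ | $8/3$ | $2$ | $0$ | $1/3$ |

For A and B, the optimal values are exactly the lower semicomputable reals in $(0,m]$, and reading the MDP does not reduce the worst-case error. Benchmark D separates the two orders. Under $\le_{icx}$ the value of a feasible instance can be computed to any accuracy, while under $\le_{st}$ no error below $1/3$ can be guaranteed.

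## 7. Conclusion.

For a Markov chain benchmark with infinite support and $\theta<\mathbb EY$, no algorithm can replace the near-feasibility guarantee of [9] by exact feasibility while keeping arbitrarily small suboptimality. Above $\theta$, infinitely many constraints can bind at once, and together they can carry out any computation. Below $\theta$, finitely many constraints suffice.

The matching algorithm requires $1/\gamma$ to be an integer when $\theta>0$. We have not determined the best error for other discount factors in that case. We have also not decided whether an irrational $\theta$ can itself be an optimal value, and our lower bounds do not cover benchmarks with finite support.
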